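# Optimal Question Weighting: A Threshold and a Sharp Exponent for Normal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close to normal an exam score can be made by choosing only the question weights from the probability simplex. The exam has $n$ independent true or false questions. Their success probabilities are given, lie in a fixed interval $[\delta,1-\delta]$, and fill it with gaps of at most $n^{-1+o(1)}$. We prove that there is a threshold at $\delta_*=1/2-1/\sqrt{12}\approx0.211$. For $\delta>\delta_*$, the smallest Kolmogorov distance between the standardized score and the normal law is $n^{-1+o(1)}$. For $0<\delta<\delta_*$, it is $\exp(-n^{\gamma+o(1)})$, with an explicit exponent $\gamma=\gamma(\delta)\in(1/4,1)$. In this second regime the same rate holds for relative entropy after Gaussian smoothing. Although the problem is not convex, weights achieving any exponent below $\gamma$ can be found, for large $n$ and with high probability, by solving at most $n$ linear programs in exact arithmetic.

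**Keywords:** Simplex, Question Weighting, Central Limit Theorem, Cumulants, Nonconvex Optimization

## 1. Introduction

Weighted sums of yes or no outcomes appear as exam marks, survey indices and portfolio losses. Often the outcomes cannot be changed, but the weights can. Chok and Vasil (2025) proposed *optimal question weighting*: choose $w$ in the simplex
$$\Delta^n=\Big\{w\in\mathbb R^n\ \Big|\ \sum_iw_i=1,\ w_i\ge0\Big\}$$
so that the weighted marks follow a target distribution, such as a normal one. They measure the fit by the relative entropy of a kernel density estimate, note that the objective is not convex, and minimize it numerically. This leaves open how good the best fit is, and which exams allow a good fit.

We answer these questions for a normal target in the following population model. The cohort is infinite and has one ability level, so the answers are independent variables $X_i\sim\mathrm{Bernoulli}(q_i)$. Marks are standardized:
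$$S_w=\frac{\sum_iw_i(X_i-q_i)}{\big(\sum_iw_i^2q_i(1-q_i)\big)^{1/2}}.$$
Let $\mathcal N$ be an independent standard normal variable and fix a bandwidth $b>0$. We minimize the Kolmogorov distance and the smoothed relative entropy,
$$d(w)=\sup_x\big|\mathbb P(S_w\le x)-\mathbb P(\mathcal N\le x)\big|,\qquad \mathrm{KL}(w)=D\big(S_w+b\mathcal N\ \big|\ \sqrt{1+b^2}\,\mathcal N\big).$$

Suppose the $q_i$ fill an interval $[\delta,1-\delta]$. If the interval is narrow, the fourth cumulant has a fixed sign and the optimal $d(w)$ is about $1/n$. Once the interval extends beyond $[0.211\ldots,0.788\ldots]$, the weights can cancel polynomially many cumulants, and the error becomes stretched exponential. We determine its exponent by proving matching upper and lower bounds.

Section 2 reviews earlier work. Section 3 states the result and the algorithm. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats narrow exams. The analytic lemmas are proved in the appendices.

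## 2. Previous Works

*Equal weights* give $d(w)=O(n^{-1/2})$ by the Berry–Esseen theorem. This order is sharp because the score lies on a lattice.

*Random weights* do better. Klartag and Sodin (2012) showed that, for independent standardized summands with bounded fourth moments, most signed weight vectors give an error of $O(1/n)$. This is the closest earlier result, and we use their idea of randomizing weights to damp the characteristic function. Bobkov, Chistyakov and Götze (2018) study typical weights for dependent summands. Bobkov (2018) and Johnston (2023) obtain improved polynomial rates from Diophantine or density assumptions on the summands. We know of no published superpolynomial rate obtained by reweighting given Bernoulli variables.

*Zeros of characteristic functions* underlie Cramér's (1936) decomposition theorem, and zero-free sectors give quantitative central limit theorems (Michelen and Sahasrabudhe, 2019). We use a zero-free sector in the opposite direction, to limit the accuracy. One step is in the spirit of the power sum method of Turán (1984).

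*Equal-weight quadrature* also asks for points whose moments cancel. From the spherical designs of Bondarenko, Radchenko and Viazovska (2013) we take the idea of placing one point in each small region and correcting by small moves; see also Kane (2015). In our problem each point can move only along a prescribed ray, and the positive measure to be discretized must itself be found. Our correction step is the iteration of Graves (1950).

## 3. The Main Result

Fix $0<\delta<1/2$. A sequence of exams, indexed by $n$, is *$\delta$-bounded* if every $q_i$ lies in $[\delta,1-\delta]$. It is *$\delta$-spread* if, for some $g_n=n^{-1+o(1)}$, every subinterval of $[\delta,1-\delta]$ of length $g_n$ contains some $q_i$. Equally spaced probabilities have both properties. So, almost surely, do independent samples from a density on $[\delta,1-\delta]$ that is bounded away from zero.

We write
$$a_i=\log\frac{q_i}{1-q_i},\qquad A=\log\frac{1-\delta}{\delta},\qquad V(a)=\frac1{2+2\cosh a},$$
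so that $\operatorname{Var}X_i=V(a_i)$. The threshold $\delta_*=1/2-1/\sqrt{12}$ corresponds to $A_*=\operatorname{arccosh}2$. For $2<s<4$, let
$$J(s,a)=\int_0^\infty\Big(1-\frac{V(a+x)+V(a-x)}{2V(a)}\Big)x^{1-s}\,dx.$$
When $\delta<\delta_*$, the equation $J(\rho,A)=0$ has a unique root $\rho\in(2,4)$, by Lemma 4 below. Define
$$\theta=\frac2\pi\arctan\frac\pi A,\qquad\gamma=\frac1{1+\rho\theta}.$$

**Theorem 1 (Optimal Value).** *Consider a $\delta$-bounded, $\delta$-spread sequence of exams.*

1. *If $\delta>\delta_*$, then $\min_{w\in\Delta^n}d(w)=n^{-1+o(1)}$.*
2. *If $\delta<\delta_*$, then $\min_{w\in\Delta^n}d(w)$ and $\min_{w\in\Delta^n}\mathrm{KL}(w)$ are both $\exp(-n^{\gamma+o(1)})$.*

| Success probabilities | $\theta$ | $\rho$ | $\gamma$ |
|---|---|---|---|
| $[0.2,\,0.8]$ | 0.735 | 3.83 | 0.26 |
| $[0.1,\,0.9]$ | 0.611 | 2.74 | 0.37 |
| $[0.01,\,0.99]$ | 0.382 | 2.09 | 0.56 |

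*Table 1: Approximate values of the exponent.*

Part 2 follows from the next two theorems.

**Theorem 2 (Upper Bound).** *Let $\delta<\delta_*$ and $0<\gamma'<\gamma$, and let the exams be $\delta$-spread. For suitable fixed parameters and all large $n$, Algorithm 1 solves at most $n$ linear programs, each with at most $n$ variables. With probability at least $1-\exp(-n^{\gamma'})$, its output satisfies $d(w),\mathrm{KL}(w)\le\exp(-n^{\gamma'})$.*

**Theorem 3 (Lower Bound).** *Let $\delta<\delta_*$ and $\gamma'>\gamma$. For all large $n$, every $\delta$-bounded exam and every $w\in\Delta^n$ satisfy $d(w),\mathrm{KL}(w)\ge\exp(-n^{\gamma'})$.*

Since $S_w$ does not change when $w$ is rescaled, we normalize the weights as convenient. Throughout, $n$ is large. The positive constants $c,C$ depend only on $\delta$, $b$ and the fixed auxiliary parameters. Sums over $j$ run over the positive odd integers.

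### 3.1 Motivating Derivation

Consider a question with logit $a$ and weight $w>0$. Its characteristic function vanishes exactly at the points $(\pm\pi j+\mathrm ia)/w$. Hadamard's factorization gives its cumulants for $k\ge2$:
$$\kappa_k(wX)=-2(k-1)!\,w^k\operatorname{Re}\big(\mathrm i^{-k}Z_k(a)\big),\qquad Z_s(a)=\sum_j(\pi j+\mathrm ia)^{-s}.\tag{1}$$
We call $\zeta=(\pi+\mathrm ia)/w$ the *node* of the question. Changing the weight moves the node along a ray.

Let $\mathcal F_m$ be the real span of $(\mathrm i\zeta)^{-k}$ for $3\le k\le m$. Define
$$Tf(x+\mathrm iy)=\sum_j\operatorname{Re}f(jx+\mathrm iy),\qquad Df(\zeta)=\zeta f'(\zeta).$$
Then $D$ maps $\mathcal F_m$ to itself, and $\frac{d}{dv}Tf(e^v\zeta)=TDf(e^v\zeta)$. By (1), the cumulants of the score of orders $3,\dots,m$ vanish exactly when
$$\sum_iTf(\zeta_i)=0\qquad\text{for all }f\in\mathcal F_m.\tag{2}$$

The exponent has the following informal explanation. A solution of (2) needs about $m$ weights comparable to the largest one. The weights must range over a factor of about $m^\theta$. The number of questions must grow like the power $-\rho$ of the weight. Hence $n\approx m^{1+\rho\theta}$, while the error is about $e^{-m}$.

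### 3.2 On the Exponent

**Lemma 4.**

1. *For $2<s<4$, $\operatorname{Re}Z_s(a)$ has the sign of $J(s,a)$, and $J(s,a)$ is strictly decreasing in $|a|$. It is positive for $|a|\le A_*$.*
2. *For $A>A_*$, the function $J(\cdot,A)$ has a unique root $\rho\in(2,4)$. It is positive before this root and negative after it.*
3. *For $s\ge4$ and $A'>A_*$, the function $\operatorname{Re}Z_s$ is negative somewhere on $(0,A')$.*

The proof is in Appendix A. Since $A_*>\pi\tan(\pi/8)$, we have $\theta<3/4$ and $1/4<\gamma<1$.

### 3.3 The Algorithm

Fix $\rho<s_0<s<4$ and $0<\varepsilon<1/100$. Set
$$m=\lfloor n^{1/(1+s\theta+30\varepsilon)}\rfloor,\qquad R=m^\theta,\qquad L=Rm^\varepsilon,\qquad\omega(\zeta)=\min\{|\zeta|^s,\ L^{s-2}|\zeta|^2\}.$$

**Regions.** Let $\alpha=\arctan(A/\pi)$. For $0<u\le\alpha$, let
$$H_u=\{\cosh\tau:|\operatorname{Im}\tau|\le u\}=\Big\{x+\mathrm iy:\ x>0,\ \frac{x^2}{\cos^2u}-\frac{y^2}{\sin^2u}\ge1\Big\}.$$
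Write $H=H_\alpha$. Its boundary is the hyperbola $\chi(t)=\cosh(t+\mathrm i\alpha)$. Each $H_u$ is mapped into itself by dilations with factor at least one, and by $x+\mathrm iy\mapsto jx+\mathrm iy$. If $u<u'$, every $\zeta\in H_u$ is the centre of a disc of radius $c|\zeta|$ inside $H_{u'}$.

Choose $u_-<\alpha$ with $\cos^2u_-\le3\cos^2\alpha$ and $3\sin^2u_-\ge\sin^2\alpha$. Since $3/e>1$,
$$x+\mathrm iy\in e^{-1/2}H\ \text{ and }\ j\ge3\quad\Longrightarrow\quad jx+\mathrm iy\in H_{u_-}.\tag{3}$$
Next choose $u_0\in(u_-,\alpha)$ with $J(s_0,\pi\tan u_0)<0$. By Lemma 4 and the positivity of $Z_r(0)$,
$$\operatorname{Re}Z_r\ \text{ takes both signs on }\ [0,\pi\tan u_0)\quad\text{for every }r\ge s_0.\tag{4}$$
Finally, let $p=\lceil14/\varepsilon\rceil+2$ and fix $u_0<u_1<\dots<u_p<\alpha$.

**Cells.** For each level $1\le l<p$, cover $H_{u_l}\cap\{|\zeta|\le Lm^\varepsilon\}$ by $O(m^{6\varepsilon}\log m)$ discs $Q=\{|\zeta-\xi|\le m^{-3\varepsilon}|\xi|\}$ with centres $\xi$ in that set. We call these discs *cells* and put $\mu_Q=m^{-l\varepsilon}\omega(\xi)$. There are at most $m^{7\varepsilon}$ cells in total.

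**Groups.** We use four disjoint groups of questions, all with logits in $[-A,A]$. Every other question has weight zero.

- *Bulk.* Take $\lceil m^{1+\varepsilon}L^2\rceil$ questions with weights $U_i/L$, where the $U_i$ are independent and uniform on $[1/2,1]$.
- *Edge.* Let $M=\lceil m^{1+10\varepsilon}\rceil$, and let $t_*$ be the least positive integer with $\operatorname{Re}\chi(t_*)\ge L$. Divide $[-t_*,t_*]$ into intervals of length $1/M$. For each interval, take one node $\chi(t_i)$ with $t_i$ in it. Put $\lambda_i=m^{-1-\varepsilon}$.
- *Inner.* On the vertical diameter of each cell $Q$, take $k_Q=\lceil m^{1/2}\mu_Q\rceil$ nodes. Put $\lambda_i=m^{1/4}\mu_Q/k_Q\le m^{-1/4}$.
- *Reserve.* On the same diameter, take another $\lceil m^{1+12\varepsilon}\mu_Q\rceil$ nodes.

Edge and inner nodes are *movable*. The logarithm of such a weight may change by at most $\lambda_i$. Let $\Phi_0(f)$ be the sum of $Tf(\zeta_i)$ over the bulk, edge and inner nodes. Each equation below is imposed for all $f\in\mathcal F_m$, so it consists of $m-2$ linear constraints.

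> **Algorithm 1**
>
> 1. Find $x_i\in[0,1]$ and $|y_i|\le\lambda_i/8$ such that
> $$\Phi_0(f)+\sum_{\rm reserve}x_iTf(\zeta_i)+\sum_{\rm movable}y_iTDf(\zeta_i)=0.$$
> 2. In each cell, number the reserve nodes along the diameter. Keep node $i$ if $\lfloor x_1+\dots+x_i\rfloor>\lfloor x_1+\dots+x_{i-1}\rfloor$. Otherwise give it weight zero.
> 3. Let $\Phi_v(f)=\sum_iTf(e^{v_i}\zeta_i)$, summed over all remaining nodes. Here $v_i=0$ unless $i$ is movable. Start from $v=0$.
> 4. For $k=0,\dots,m-1$, find $|y_i|\le2^{-k-2}\lambda_i$ such that
> $$\Phi_v(f)+\sum_{\rm movable}y_iTDf(\zeta_i)=0,$$
> and set $v\leftarrow v+y$.
> 5. Return the weights $\pi e^{-v_i}/\operatorname{Re}\zeta_i$, divided by their sum.

## 4. Convergence Proof

We first state three lemmas, which are proved in the appendices. Let
$$\eta(w)=\sup_{|t|\le1}\big|\mathbb Ee^{\mathrm itS_w}-e^{-t^2/2}\big|.$$

**Lemma 5 (Comparison of Distances).** *For $\delta$-bounded exams, $\eta^2\le Cd$, $\eta^2\le C\,\mathrm{KL}$ and $\mathrm{KL}\le Cd^{\,c}$.*

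We measure $f\in\mathcal F_m$ on the edge by the norm $\|f\|=\int_{\mathbb R}|Df(\chi(t))|\,dt$.

**Lemma 6 (Edge Estimates).** *Every $f\in\mathcal F_m$ satisfies:*

1. $\|Df\|\le Cm\|f\|$.
2. $|f|\le C\|f\|$ *on* $H$, *and* $|f(\zeta)|\le C\|f\|(R/|\zeta|)^3$ *for* $|\zeta|\ge R$.
3. $\|f\|\le C\log m\int_{\mathbb R}|\operatorname{Re}Df(\chi(t))|\,dt$.

In the interior we use
$$I_l(f)=\sup\{\omega(\zeta)|f(\zeta)|:\ \zeta\in H_{u_l}\text{ or }|\zeta|\ge L\},\qquad I(f)=\max_{0\le l\le p}m^{-l\varepsilon}I_l(f).$$
Since $f(\zeta)=-\int_0^\infty Df(e^v\zeta)\,dv$ and $\omega(e^v\zeta)\ge e^{2v}\omega(\zeta)$ for $v\ge0$, we have $I(f)\le I(Df)$.

Put $\bar Tf(x+\mathrm iy)=\sum_j(|f|+|Df|)(jx+\mathrm iy)$. On $e^{-1/2}H$, this bounds $|Tf|$, $|TDf|$ and $c|\zeta||\nabla Tf|$. We write $\bar T_3$ for the same sum without the term $j=1$.

**Lemma 7 (Interior Estimates).** *Every $f\in\mathcal F_m$ satisfies:*

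1. $\omega\,\bar T_3f\le CI(f)$ *on* $e^{-1/2}H$.
2. *On the disc obtained by doubling the radius of a cell $Q$, we have $\mu_Q\bar Tf\le Cm^\varepsilon I(f)$ and $\bar Tf\le C(\|f\|+I(f))$.*
3. *If $I(f)\ge m^{-9}\|f\|$, there is a cell $Q$ on which $\mu_Q\,Tf\ge cm^{-\varepsilon}I(f)$ throughout.*

Part 3 has no absolute value. This lets us cancel errors by adding questions, and it is where $s>\rho$ is needed.

**Claim 8.** *A $\delta$-spread exam contains the four groups.*

*Proof.* Sort the questions with logits in $[-A,A]$ and deal them cyclically into classes: one for the bulk, one for the edge, and two for each cell. There are at most $3m^{7\varepsilon}$ classes. Hence each class meets every subinterval of $[-A,A]$ of length $m^{-1-s\theta-22\varepsilon}$.

The diameter of a cell corresponds to a logit interval of length at least $2\pi m^{-3\varepsilon}$. This interval contains at least $m^{1+s\theta+19\varepsilon}$ members of each class. That is enough for the inner and reserve groups, because $\mu_Q\le L^sm^{2\varepsilon}\le m^{s\theta+6\varepsilon}$. It also exceeds the size of the bulk.

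The point $\chi(t)$ lies on the ray with logit $A\tanh t$. So each edge interval corresponds to a logit interval of length at least $c/(ML^2)\ge cm^{-1-2\theta-12\varepsilon}$, which meets the edge class. ∎

Define
$$\mathcal G(f)=\sum_{\rm movable}\lambda_i|TDf(\zeta_i)|,\qquad[f]=\|f\|+I(Df).$$

**Lemma 9.** *For every $f\in\mathcal F_m$ and every outcome of the $U_i$,*
$$\mathcal G(f)\ge c\,m^{9\varepsilon}[f]/\log m,\tag{5}$$
$$\sum_{\rm movable}\lambda_i^2\sup_{|v|\le\lambda_i}|TD^2f(e^v\zeta_i)|\le Cm^{8\varepsilon}[f],\tag{6}$$
$$|\Phi_0(f)|\le Cm^{1+10\varepsilon}I(f)+Cm^{7\varepsilon}\|f\|.\tag{7}$$

*Proof.* Write $\lambda=m^{-1-\varepsilon}$, so that $\lambda M\asymp m^{9\varepsilon}$. We use two facts about the edge. First, $\sum_{\rm edge}1/\omega(\zeta_i)\le CM$. Second, if $g\in\mathcal F_m$ and $\psi$ is any of $g$, $|g|$ or $|\operatorname{Re}g|$, then
$$\Big|\sum_{\rm edge}\psi(\zeta_i)-M\int_{-t_*}^{t_*}\psi(\chi(t))\,dt\Big|\le C\|g\|.\tag{8}$$
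Indeed, the left side is at most the total variation of $\psi\circ\chi$, and $|\chi'/\chi|\le C$. Note also that $\int_{|t|>t_*}|g(\chi(t))|\,dt\le CI(g)$.

*Proof of (5).* Apply (8) to $|\operatorname{Re}Df|$, then use Lemma 6 and Lemma 7(1). The edge contributes at least
$$c\,m^{9\varepsilon}\|f\|/\log m-C\|f\|-Cm^{9\varepsilon}I(Df).$$
By Lemma 7(3) applied to $Df$, the inner nodes contribute at least
$$c\,m^{1/4-\varepsilon}\big(I(Df)-m^{-9}\|Df\|\big).$$
Adding these bounds gives (5), since $1/4-\varepsilon>9\varepsilon$ and $\|Df\|\le Cm\|f\|$.

*Proof of (6).* In a cell we have $k_Q\lambda_i^2\le\mu_Q$. By Lemma 7(2), the inner nodes therefore contribute at most $Cm^{8\varepsilon}I(Df)$. On the edge, the terms with $j\ge3$ contribute at most $C\lambda^2M\,I(Df)$.

For the terms with $j=1$, note that (8) and Lemma 6(1) give $\sum_{\rm edge}|Dg(\zeta_i)|\le CM\|g\|$. Expand $D^2f(e^v\zeta)=\sum_{k\ge0}v^kD^{k+2}f(\zeta)/k!$. These terms then contribute at most
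$$C\lambda^2M\sum_{k\ge0}\frac{\lambda^k(Cm)^{k+1}}{k!}\|f\|\le Cm^{8\varepsilon}\|f\|.$$

*Proof of (7).* Bulk nodes have $|\zeta|\ge L$, so $|Tf|\le CI(f)/L^s$ at each of them. Their total is at most $Cm^{1+\varepsilon}I(f)$. Since $k_Q\le m^{1/2}\mu_Q+1$, Lemma 7(2) bounds the inner total by $Cm^{1/2+8\varepsilon}I(f)+Cm^{7\varepsilon}\|f\|$.

On the edge, the terms with $j\ge3$ give at most $CMI(f)$. For $j=1$, shifting the contour gives
$$\Big|\int_{\mathbb R}f(\chi(t))\,dt\Big|=\Big|\int_{\mathbb R}f(\cosh t)\,dt\Big|\le CI(f).$$
By (8), these terms total at most $CMI(f)+C\|f\|$. ∎

We need two standard probabilistic facts. If $\varphi$ and $\sigma^2$ are the characteristic function and variance of $\sum_iw_i(X_i-q_i)$, Esseen's inequality (Feller, 1971, Section XVI.3) states that for every $K>0$,
$$d(w)\le C\int_0^K\big|\varphi(t)-e^{-\sigma^2t^2/2}\big|\frac{dt}t+\frac C{\sigma K}.\tag{9}$$
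Also, $|1-q+qe^{\mathrm ix}|^2=1-2q(1-q)(1-\cos x)$. For $U$ uniform on $[1/2,1]$ and $q\in[\delta,1-\delta]$, this gives
$$\mathbb E\,|1-q+qe^{\mathrm itU}|\le\exp(-c\min\{1,t^2\}).\tag{10}$$

**Proof of Theorem 2.** Choose $s$ and $\varepsilon$ so that $1/(1+s\theta+30\varepsilon)>\gamma'$. By (5), $\mathcal G$ is a norm on $\mathcal F_m$. Let $\|\cdot\|_*$ be its dual norm. By the Hahn–Banach theorem, a functional has dual norm at most $r$ exactly when it can be written as $\sum_iy_iTDf(\zeta_i)$ with $|y_i|\le r\lambda_i$.

*The first program is feasible.* Put $F(x,f)=\Phi_0(f)+\sum_ix_iTf(\zeta_i)$. We claim that for every $f$,
$$\max_{0\le x_i\le1}F(x,f)\ge-Cm^{7\varepsilon}\|f\|.$$
If $I(f)<m^{-9}\|f\|$, take $x=0$ and use (7). Otherwise take $x_i=1$ for the reserve nodes of the cell from Lemma 7(3), and $x_i=0$ elsewhere. This adds at least $cm^{1+11\varepsilon}I(f)$, which dominates the first term of (7).

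Apply the minimax theorem on the ball $\|f\|\le1$. It gives a single $x$ with $|F(x,f)|\le Cm^{7\varepsilon}\|f\|$ for all $f$. By (5), $\|F(x,\cdot)\|_*=o(1)$, so Step 1 is feasible.

*Rounding.* Any solution of Step 1 has $\|F(x,\cdot)\|_*\le1/8$. Step 2 changes each partial sum of the $x_i$ in a cell by less than one. By summation by parts, the error in that cell is at most the supremum of $|Tf|$ plus the variation of $Tf$ along the diameter. Lemma 7(2) bounds the total error by $Cm^{7\varepsilon}[f]$. Hence $\|\Phi_v\|_*\le1/4$ at $v=0$.

*The remaining programs are feasible.* Suppose that $v$ and $v+y$ lie in the box $|v_i|\le\lambda_i$. By (5) and (6),
$$\Big|\Phi_{v+y}(f)-\Phi_v(f)-\sum_iy_iTDf(\zeta_i)\Big|\le\frac12\,\mathcal G(f)\max_i\frac{|y_i|}{\lambda_i}.$$
So if $\|\Phi_v\|_*\le2^{-k-2}$, program $k$ is feasible and gives $\|\Phi_{v+y}\|_*\le2^{-k-3}$. Each $v_i$ moves by at most $\lambda_i/2$ in total, so the iterates stay in the box. At the end, $\|\Phi_v\|_*\le2^{-m}$.

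*From cumulants to distributions.* Consider the weights before the final normalization. All nodes have real part at least $c$, so $\mathcal G((\mathrm i\zeta)^{-k})\le nC^k$. By (1), the cumulants of the score satisfy $|\kappa_k|/k!\le n2^{-m}C^k$ for $3\le k\le m$, and $|\kappa_k|/k!\le nC^k$ for $k>m$. Hence, for a fixed $t_0>0$,
$$\big|\log\varphi(t)+\sigma^2t^2/2\big|\le Cn2^{-m}|t|^3\qquad(|t|\le t_0).$$
The bulk alone gives $\sigma^2\ge cm^{1+\varepsilon}$. Moreover $|\varphi|\le|\varphi_{\rm bulk}|$, and (10) gives $\mathbb E|\varphi_{\rm bulk}(t)|\le\exp(-cm^{1+\varepsilon})$ for $t\ge t_0$. By Markov's inequality, $\int_{t_0}^{2^m}|\varphi|\,dt\le2^{-m}$ with probability at least $1-2^{-m}$.

On this event, (9) with $K=2^m$ gives $d(w)\le Cn2^{-m}$. Lemma 5 gives the bound on $\mathrm{KL}(w)$. ∎

## 5. Optimality Proof

**Proof of Theorem 3.** By Lemma 5, it is enough to rule out $\eta(w)\le\exp(-n^{\gamma_2})$ for each $\gamma_2>\gamma$. Suppose this inequality holds. Fix $\gamma_1\in(\gamma,\gamma_2)$, and in this section put $m=n^{\gamma_1}$. Choose $2<s<\rho$ and $0<\theta'<\theta$ with $\gamma_1(1+s\theta')>1$.

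Normalize so that $\sum_iw_i^2V(a_i)=1$, and let $W=\max_iw_i$. Then $\sum_iw_i^2\le C$ and $n^{-1/2}\le W\le C$. Put $\Lambda(z)=\log\mathbb Ee^{zS_w}$ and
$$E(z)=\Lambda''(z)-1=\sum_iw_i^2V(a_i+w_iz)-1.$$

*Step 1: $E$ is small on a disc.* On a small fixed disc about zero, $\Lambda(z)-z^2/2$ is analytic and bounded by one. On the imaginary diameter it is $O(\eta)$. The two-constants theorem and Cauchy's estimate give $|E|\le C\eta^c$ on a smaller fixed disc.

Also, $E$ is analytic and bounded by $C$ on $|z|\le2/W$. The three-circles theorem now gives
$$|E(z)|\le C\eta^{c/\log n}\le e^{-m}\qquad(|z|\le1/W).\tag{11}$$

*Step 2: many weights are comparable to $W$.* Consider
$$\Psi(z)=\frac{\Lambda'(z/W)}W-\frac z{W^2}=\sum_i\frac{w_i}W\Big(\frac1{1+e^{-a_i-w_iz/W}}-q_i\Big)-\frac z{W^2}.$$
Its poles are simple and have positive integer residues. At least one lies in $|z|\le r_0:=\pi+A$. By (11), $|\Psi|\le ne^{-m}$ on $|z|\le1$.

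Let $k$ be the number of weights that are at least $\pi W/(5r_0)$. Only these produce poles in $|z|\le5r_0$, and each produces at most $C$ of them. Let $P$ be the monic polynomial with those poles as its roots. Its degree is at most $Ck$.

Choose radii $r_1\in[3r_0/2,2r_0]$ and $r_2\in[3r_0,4r_0]$ whose circles stay at distance $c/n$ from every pole. On $|z|=r_2$ we have $|P\Psi|\le n^CC^k$. On $|z|=1$ we have $|P\Psi|\le nC^ke^{-m}$. Apply the three-circles theorem to the analytic function $P\Psi$, and use $|P|\ge(c/n)^{Ck}$ on $|z|=r_1$. This gives
$$|\Psi|\le n^{Ck}e^{-cm}\qquad(|z|=r_1).$$
The integral of $\Psi$ around this circle has modulus at least $2\pi$. Hence
$$k\ge cm/\log n.\tag{12}$$

*Step 3: $E$ is small on a long interval.* For $|a|\le A$, the poles of $z\mapsto V(a+z)$ make an angle of at least $\theta\pi/2$ with the real axis. So $E$ is analytic and bounded by $C$ in the sectors $|\arg(\pm z)|\le\theta'\pi/2$.

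The map $z\mapsto(\pm Wz)^{1/\theta'}$ sends each sector to the right half-plane. There (11) holds on the segment $[-\mathrm i,\mathrm i]$. Seen from a real point $\xi\ge1$, this segment has harmonic measure at least $1/(2\xi)$. The two-constants theorem gives
$$|E(x)|\le Ce^{-(\log n)^2/2}\quad\text{for real }|x|\le X:=W^{-1}\big(m/(\log n)^2\big)^{\theta'}.\tag{13}$$
In particular, $\Lambda''(X)\ge1/2$. Since $x^2V(a+x)\le C$, we also have $\Lambda''(X)\le Cn/X^2$. Thus $X^2\le Cn$.

*Step 4: a fractional cumulant has a fixed sign.* Change variables in each summand and apply Lemma 4:
$$-\int_0^\infty\big(E(x)+E(-x)\big)x^{1-s}\,dx=2\sum_iw_i^sV(a_i)J(s,a_i)\ge ckW^s.$$
Since $E(0)=0$, Schwarz's lemma and (11) give $|E(x)+E(-x)|\le2e^{-m}(Wx)^2$ for $0\le x\le1/W$. Together with (13), this shows that the integral over $[0,X]$ is $o(W^s)$. The rest is at most $CX^{2-s}$. Therefore
$$k(WX)^s\le CX^2\le Cn.$$
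By (12) and the definition of $X$, we get $m^{1+s\theta'}\le n(\log n)^C$. This contradicts $\gamma_1(1+s\theta')>1$. ∎

**Remark 10.** Theorem 2 needs some spreading assumption. Suppose the logits come from a fixed finite set. By Dirichlet's theorem, there are arbitrarily large even $k$ with $\cos(k\arctan(a/\pi))\ge1/2$ for every $a$ in the set. For a large such $k$, the first term of $Z_k(a)$ dominates, so all questions have $k$th cumulants of the same sign. Then $|\kappa_k(S_w)|\ge cn^{-k/2}$, whereas Step 1 gives $|\kappa_k(S_w)|\le C\eta^c$. So finitely many difficulty levels allow only a polynomial rate.

## 6. Extension: Narrow Exams

**Proof of Theorem 1, Part 1.** For $\delta>\delta_*$ we have $\kappa_4(X_i)=V(a_i)(1-6V(a_i))\le-c$. Normalize the variance of the score to one, so that $w_i\le C$ and $\sum_iw_i^4\ge c/n$. For a small fixed $t_0$ and $|t|\le t_0$,
$$\log|\varphi(t)|=-\frac{t^2}2+\sum_i\Big(\frac{\kappa_4(X_i)}{24}w_i^4t^4+O(w_i^6t^6)\Big)\le-\frac{t^2}2-\frac{ct^4}n.$$
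The function $g(x)=\int_{-t_0}^{t_0}(1-|t|/t_0)\cos(tx)\,dt$ has bounded variation. Hence
$$c/n\le\mathbb Eg(\mathcal N)-\mathbb Eg(S_w)\le Cd(w).$$

For the upper bound, take $k=n^{1-o(1)}$ questions with logits in $[-A,-A/2]$. Give them independent weights uniform on $[1/2,1]$. Take $k$ more with logits in $[A/2,A]$, and give them the common weight that cancels the third cumulant. This weight lies between two positive constants, so $\sigma^2\asymp k$.

For $|t|\le c$ we then have $|\varphi(t)-e^{-\sigma^2t^2/2}|\le Ckt^4e^{-ckt^2}$. For larger $|t|$, (10) gives $\mathbb E|\varphi(t)|\le e^{-ck}$. Inequality (9) with $K=k$ yields $\mathbb E\,d(w)\le C/k$. ∎

## 7. Conclusion

For a cohort of one ability and difficulties that fill a symmetric interval, the width of the interval determines how normal the weighted score can be. Narrow exams are limited to an error of about $1/n$. Wide exams reach $\exp(-n^{\gamma+o(1)})$ and no better, and linear programming attains every smaller exponent.

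The results are asymptotic, and we have not estimated how large $n$ must be. We do not treat the critical value $\delta=\delta_*$, the exact exponent for asymmetric intervals, or cohorts of mixed ability. Whether a first-order method such as the Cauchy-Simplex can reach the optimal exponent also remains open.

## Appendix A. The Exponent and the Distances

### A.1 Proof of Lemma 4

Summing the Gamma integral over $j$ gives
$$\Gamma(s)\operatorname{Re}Z_s(a)=\int_0^\infty\frac{\xi^{s-1}\cos a\xi}{2\sinh\pi\xi}\,d\xi.$$
By (1), $V=2\operatorname{Re}Z_2$. For $2<s<4$, the integral $\int_0^\infty(1-\cos x\xi)x^{1-s}dx$ is a positive multiple of $\xi^{s-2}$. By Fubini's theorem, $V(a)J(s,a)$ is a positive multiple of $\operatorname{Re}Z_s(a)$.

With $y=\cosh a$ and $r=\cosh x$, the bracket in the definition of $J$ equals
$$1-\frac{(1+y)(1+yr)}{(y+r)^2}=\frac{(r-1)(r+1+y-y^2)}{(y+r)^2}.$$
For $r>1$, the fraction on the left has logarithmic derivative $\frac1{1+y}+\frac1{y+1/r}-\frac2{y+r}>0$ in $y$. The right side is positive when $y\le2$. This proves Part 1.

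For $y>2$, the bracket is negative on some interval $(0,x_0)$ and positive beyond it. So $x_0^sJ(s,a)$ is strictly decreasing in $s$. The bracket tends to one at infinity and behaves like a negative multiple of $x^2$ at zero. Hence $J\to+\infty$ as $s\downarrow2$, and $J\to-\infty$ as $s\uparrow4$. This proves Part 2.

For Part 3, we distinguish three cases.

- If $s=4$, then (1) gives $12\operatorname{Re}Z_4=V(6V-1)$. This vanishes at $A_*$ and is negative beyond it.
- If $s\ge8$, take $a=\pi\tan(\pi/s)<A_*$. Then $|\pi+\mathrm ia|^s\operatorname{Re}Z_s(a)\le-1+\sum_{j\ge3}(1.1/j)^s<0$.
- If $4<s\le8$, take $a=A_*$ and write $|\pi+\mathrm iA_*|^s\operatorname{Re}Z_s(A_*)=\cos(s\alpha_*)+e(s)$, where $\alpha_*=\arctan(A_*/\pi)=0.3969\ldots$. Both $|e|$ and $|e'|$ are at most $\sum_{j\ge3}(1.1/j)^4(1+\log j)<0.1$. The expression vanishes at $s=4$, and its derivative on $[4,5]$ is below $-0.35+0.1$. On $[5,8]$ its value is below $-0.39+0.1$. ∎

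### A.2 Proof of Lemma 5

Let $F$ and $F_0$ be the distribution functions of $S_w$ and $\mathcal N$. Hoeffding's inequality gives $|F-F_0|\le\min\{d,Ce^{-cx^2}\}$. Hence $\eta\le\int|F-F_0|\le Cd^{1/2}$. Pinsker's inequality gives $e^{-b^2/2}\eta\le\sqrt{2\,\mathrm{KL}}$.

Let $g$ and $g_0$ be the densities in the definition of $\mathrm{KL}$. Then $|g-g_0|\le Cd$ and $g\le Ce^{-cx^2}$. The function $g\log(g/g_0)-g+g_0$ integrates to $\mathrm{KL}$. It is at most $(g-g_0)^2/g_0\le Cd^2e^{x^2/2}$, and also at most $C(1+x^2)e^{-cx^2}$. Use the first bound for $x^2\le\log(1/d)$ and the second elsewhere. ∎

## Appendix B. Proof of Lemma 6

We use a standard fact. For a nonnegative subharmonic function on a horizontal strip that decays exponentially at both ends, the integral along a horizontal line is a convex function of the height.

Let $G(\tau)=Df(\cosh\tau)$ and $Y(u)=\int|G(t+\mathrm iu)|\,dt$. The function $G$ is even, and $Df(-\bar\zeta)=\overline{Df(\zeta)}$. Hence $Y(\pm\alpha)=Y(\pi-\alpha)=\|f\|$, and $Y\le\|f\|$ on $[-\alpha,\alpha]$.

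In the strip $\alpha\le\operatorname{Im}\tau\le\pi-\alpha$, the only pole of $G$ is at $\mathrm i\pi/2$, and its order is at most $m$. The function
$$B(\tau)=\tanh\frac{\tau-\mathrm i\pi/2}{2\theta}$$
is analytic in this strip, vanishes at $\mathrm i\pi/2$, and has modulus one on both edges. Moreover, $|B|\ge1-C/m$ within distance $1/m$ of the edges, and also wherever $|\operatorname{Re}\tau|\ge\theta\log m$.

*Part 1.* Applying the convexity fact to $|GB^m|$ gives $Y(u)\le C\|f\|$ for $|u|\le\alpha+1/m$. Cauchy's estimate then yields
$$\int|G'(t+\mathrm iu)|\,dt\le Cm\|f\|\qquad(|u|\le\alpha).\tag{14}$$
Now use $G'(\tau)=\tanh\tau\cdot D^2f(\cosh\tau)$ and $|\tanh(t+\mathrm i\alpha)|\asymp1$.

*Part 2.* Integrating along $\chi$ gives $|f|\le C\|f\|$ on the boundary of $H$. By the maximum principle and symmetry, this bound holds on $H$ and on its mirror image in the imaginary axis. It also holds for $f(\cosh\tau)B(\tau)^m$ in the strip above, whose image under $\cosh$ covers the rest of the plane.

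If $|\cosh\tau|\ge R$, then $|\operatorname{Re}\tau|\ge\theta\log m$. So $|f|\le C\|f\|$ on $|\zeta|\ge R$. Schwarz's lemma at infinity gives the factor $(R/|\zeta|)^3$.

*Part 3.* Put $Y_0=\int|\operatorname{Re}G(t+\mathrm i\alpha)|\,dt$. By convexity, the corresponding integral is at most $Y_0$ at every height $|u|\le\alpha$. The gradient estimate for harmonic functions gives
$$\int|G'(t+\mathrm iu)|\,dt\le\frac{CY_0}{\alpha-u}\qquad(0\le u<\alpha).\tag{15}$$
In particular, $|G(t)|\le CY_0$ for real $t$. Use this bound for $|t|\le2\log m$, and Parts 1 and 2 for larger $|t|$. We obtain $Y(0)\le CY_0\log m+Cm^{-2}\|f\|$.

Integrate (15) up to height $\alpha-m^{-2}$, and (14) from there to $\alpha$. This gives
$$\|f\|=Y(\alpha)\le CY_0\log m+Cm^{-1}\|f\|.$$
The last term can be absorbed into the left side. ∎

## Appendix C. Interior Estimates

### C.1 A Liouville Theorem

Put $\nu=\tan u_0$ and $U=\{x+\mathrm iy:x>1,\ |y|<\nu x\}$. We apply $T$ to real functions by the same formula as before. It commutes with dilations.

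**Lemma 11.** *If $h_0$ is harmonic on $U$, $h_0=O(x^{-s})$ and $Th_0\le0$, then $h_0=0$.*

*Proof.* Let $U_r=\{x\ge r,\ |y|\le\nu x/r\}$. Let $\mathcal C$ be the convex cone of harmonic functions $h$ on $U$ that are $O(x^{-s_0})$ on $U_2$ and satisfy
$$Th(\zeta)\le v^{s_0}\,Th(v\zeta)\le0\qquad(\zeta\in U,\ v\ge1).$$
Suppose $h_0\ne0$. Then $\int_1^\infty h_0(v\zeta)v^{s_0-1}dv$ belongs to $\mathcal C$. It is nonzero, since radial differentiation recovers $h_0$ from it.

Let $\ell(h)$ be the area integral of $-Th$ over $U_{3/2}\cap\{x\le3\}$. For $h\in\mathcal C$, summing over dyadic dilates of this set gives
$$\int_{U_{3/2}\cap\{x\ge r\}}|Th|\le Cr^{2-s_0}\ell(h).$$
Möbius inversion over the odd integers gives $|h(x+\mathrm iy)|\le\sum_j|Th(jx+\mathrm iy)|$. Since $\sum_jj^{1-s_0}<\infty$, the same integral bound holds for $|h|$. The mean value property yields
$$|h|\le C\ell(h)\,x^{-s_0}\quad\text{on }U_2.\tag{16}$$
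In particular, $\ell>0$ on $\mathcal C\setminus\{0\}$.

Since $Th\le0$, the bound (16) also gives $h\le C\ell(h)$ on all of $U$. By Harnack's inequality, the set $\{h\in\mathcal C:\ell(h)=1\}$ is locally uniformly bounded. By (16) and dominated convergence, $T$ is continuous on this set and the set is closed. It is therefore convex and compact under locally uniform convergence.

The map $h\mapsto h(2\,\cdot)/\ell(h(2\,\cdot))$ sends this set continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point. This fixed point satisfies $h(2\zeta)=2^{-r}h(\zeta)$ for some $r\ge s_0$.

The average $\int_1^2h(v\zeta)v^{r-1}dv$ is a nonzero element of $\mathcal C$ and is homogeneous of degree $-r$. It therefore equals $\operatorname{Re}(\beta\zeta^{-r})$ for some complex $\beta\ne0$. Thus
$$\operatorname{Re}\big(\beta Z_r(a)\big)\le0\qquad(|a|<\pi\nu).$$
Adding the inequalities at $a$ and $-a$, and using (4), gives $\operatorname{Re}\beta=0$. But $\operatorname{Im}Z_r$ is odd and has nonzero derivative at zero, so $\operatorname{Im}\beta=0$ as well. This is a contradiction. ∎

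### C.2 A One-Sided Bound

**Lemma 12.** *Let $u_0\le u<u'<\alpha$. There is a constant $C$, independent of $m$ and of $L\ge1$, such that every $f\in\mathcal F_m$ satisfies*
$$\sup_{H_u}\omega|f|\le C\sup_{H_{u'},\,|\zeta|\le L}\omega\,(Tf)_++C\sup_{H_{u'},\,|\zeta|\ge L}\omega|f|.$$

*Proof.* Suppose not. Then there are functions $f_k$ and scales $L_k$, with weights $\omega_k$, for which the left side equals one and both suprema on the right tend to zero.

We have $\omega_k(jx+\mathrm iy)\ge cj^2\omega_k(x+\mathrm iy)$ on $H$. By (3), the terms of $Tf_k$ with $j\ge3$ therefore sum to $O(1/\omega_k)$. Hence $\operatorname{Re}f_k\le C/\omega_k$ on $H_{u'}$.

Apply Harnack's inequality in the variable $\tau$, on the rectangles $|\operatorname{Re}\tau-t|<1$, $|\operatorname{Im}\tau|<u'$. It gives $|\operatorname{Re}f_k|\le C/\omega_k$ on $H_{u''}$ for each fixed $u''<u'$. The gradient estimate gives the same bound for $|Df_k|$. Integrating along rays from infinity gives it for $|f_k|$. Fix $u''\in(u,u')$.

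Choose $\zeta_k\in H_u$ with $\omega_k|f_k|(\zeta_k)\ge1/2$. For large $k$ we have $|\zeta_k|\le L_k$. Put $r_k=\max\{1,|\zeta_k|/C_0\}$. If $C_0$ is large enough, the points $\zeta_k/r_k$ lie in a fixed compact subset of the interior of $H_{u''}$.

The functions $r_k^sf_k(r_k\zeta)$ satisfy the same bounds on $H_{u''}$, with $L_k$ replaced by $L_k/r_k\ge1$. Their moduli at $\zeta_k/r_k$ are at least $C_0^{-s}/2$. So a subsequence converges in the interior of $H_{u''}$ to a nonzero analytic function $f$.

If $L_k/r_k$ were bounded along a subsequence, $f$ would vanish near infinity, which is impossible. Hence $L_k/r_k\to\infty$. It follows that $|f|\le C|\zeta|^{-s}$ and, by dominated convergence, $Tf\le0$. The interior of $H_{u''}$ contains a dilate of $U$. Lemma 11 gives $\operatorname{Re}f=0$, and so $f=0$. This is a contradiction. ∎

### C.3 Proof of Lemma 7

*Parts 1 and 2.* Cauchy's estimate gives $\omega(|f|+|Df|)\le CI_0(f)$ on $H_{u_-}$. Part 1 follows from (3) and $\omega(jx+\mathrm iy)\ge cj^2\omega(x+\mathrm iy)$.

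Likewise, on a doubled cell of level $l$,
$$\omega\,\bar Tf\le CI_{l+1}(f)\le Cm^{(l+1)\varepsilon}I(f).\tag{17}$$
On such a cell, Lemma 6(2) and Cauchy's estimate also give $|f|+|Df|\le C\|f\|$. Together with Part 1, these bounds prove Part 2.

*Part 3.* We begin with the fixed space $\mathcal F_p$. Let $g\in\mathcal F_p$ be nonzero, with lowest term $\beta_k(\mathrm i\zeta)^{-k}$. As $w\to0$,
$$Tg\big((\pi+\mathrm ia)/w\big)=\beta_kw^k\operatorname{Re}\big(\mathrm i^{-k}Z_k(a)\big)+O(w^{k+1}).$$
The leading coefficient takes both signs on $|a|<\pi\nu$. For even $k$ this is (4). For odd $k$ it holds because $\operatorname{Im}Z_k$ changes sign at zero. So $Tg$ is positive somewhere in $H_{u_0}\cap\{|\zeta|\ge1\}$. By compactness of the unit sphere of $\mathcal F_p$, there is a constant $C_1$ with
$$\sup_{|\zeta|\ge1}|\zeta|^2|g|\le C\max\{Tg(\zeta):\zeta\in H_{u_0},\ 1\le|\zeta|\le C_1\}\qquad(g\in\mathcal F_p).\tag{18}$$

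Now let $f=\sum_k\beta_k(\mathrm i\zeta)^{-k}\in\mathcal F_m$, and let $\tilde f$ be its truncation to $k\le p$. Lemma 6(2) gives $|\beta_k|\le C\|f\|R^k$. Hence, for $|\zeta|\ge L$,
$$\omega|f-\tilde f|\le CL^sm^{-p\varepsilon}\|f\|\le Cm^{-10}\|f\|.$$
The same bound holds for $\omega|T(f-\tilde f)|$ on $H\cap\{|\zeta|\ge L\}$. Apply (18) to $g=\tilde f(L\,\cdot)$, and combine the result with Lemma 12. For $l<p$ we obtain
$$I_l(f)\le C\max\{\omega\,(Tf)_+(\zeta):\ \zeta\in H_{u_{l+1}},\ |\zeta|\le Lm^\varepsilon\}+Cm^{-10}\|f\|.\tag{19}$$

Suppose $f\ne0$ and $I(f)\ge m^{-9}\|f\|$. Let $l$ attain the maximum in the definition of $I(f)$. Lemma 6(2) gives $I_l(f)\le Cm^4\|f\|$. Thus $m^{l\varepsilon}\le Cm^{13}$, and so $l\le p-2$.

By (19), some cell $Q$ of level $l+1$ contains a point where $\omega\,Tf\ge cI_l(f)$. At that point, $\mu_QTf\ge cm^{-\varepsilon}I(f)$. By (17), the oscillation of $\mu_QTf$ on $Q$ is at most $Cm^{-3\varepsilon}m^\varepsilon I(f)$, which is of smaller order. So the lower bound holds throughout $Q$ with half the constant. ∎

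## References

S. G. Bobkov. Central limit theorem and Diophantine approximations. *Journal of Theoretical Probability*, 31:2390–2411, 2018.

S. G. Bobkov, G. P. Chistyakov and F. Götze. Berry–Esseen bounds for typical weighted sums. *Electronic Journal of Probability*, 23, 2018.

A. Bondarenko, D. Radchenko and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 178:443–452, 2013.

J. Chok and G. M. Vasil. Optimization over a probability simplex. *Journal of Machine Learning Research*, 26, 2025. arXiv:2305.09046.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41:405–414, 1936.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley, 1971.

L. M. Graves. Some mapping theorems. *Duke Mathematical Journal*, 17:111–114, 1950.

S. G. G. Johnston. A fast Berry–Esseen theorem under minimal density assumptions. arXiv:2305.18138, 2023.

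D. M. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Transactions of the American Mathematical Society*, 367, 2015.

B. Klartag and S. Sodin. Variations on the Berry–Esseen theorem. *Theory of Probability and Its Applications*, 56:403–419, 2012. arXiv:1002.3970.

M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.

P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.
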